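# Misspecified Autoregressive Learning: Beyond the Square-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to learn a distribution over sequences of length $H$ that is only approximately an autoregressive linear model in dimension $d$. The learner must match the best model in squared Hellinger distance up to an approximation factor. For efficient *proper* learners, the optimal factor was recently shown to be $\Theta(\sqrt H)$, even if the running time need only be polynomial in $d$ for each fixed $H$. The case of unrestricted outputs was left open.

We prove that this barrier does not hold for unrestricted outputs. For bounded logits and every integer $1\le K\le\sqrt H$, boosting the next-token log loss achieves the factor $\mathcal O(\sqrt H/K)$ in time $(2+B)^{\mathcal O(K)}\cdot\mathrm{poly}$, where $B$ bounds the parameter norm. The guarantee holds for every data distribution and every vocabulary, and it extends to imitation learning with unknown dynamics. In the regime of the proper lower bound, the optimal unrestricted factor is therefore an absolute constant.

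The horizon in our bound can also be replaced by the number of tokens about which the comparator is uncertain. Finally, we show that the rate $\sqrt H/K$ cannot be improved using feature moments of degree $\mathcal O(K)$.

## 1 Introduction

When the data come from the model class, next-token prediction learns a sequence distribution at a rate that does not degrade with the length $H$ [FBM24]. Misspecification changes this. Let $\mathrm{OPT}$ be the squared Hellinger distance from the data distribution to the class, and say that a learner has *factor* $C$ if its error is at most $C\cdot\mathrm{OPT}+\varepsilon$.

Rohatgi et al. [RBH+25] showed that a constant factor is statistically possible, whereas next-token prediction within the class incurs a factor of order $H$. They asked what efficient algorithms can achieve for autoregressive linear models. For binary tokens, they obtained the factor $\lceil H/K\rceil$ in polynomial time for each constant $K$.

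Jiang et al. [JZLC26] resolved this question for binary tokens and proper learners, which must return a member of the class. They achieve the factor $\mathcal O(\min\{d,\sqrt H\})$ in polynomial time. They also show that the factor $c\sqrt H$ is NP-hard for some $c>0$, even when $H$ is fixed and only $d$ grows. A generative model, however, need not belong to the class with which it is compared, and they leave this case open.

> **Q1.** *Does the square-root barrier hold for learners that may output any efficient generator?*

We answer this question negatively. Additional computation divides the factor by $K$, all the way down to a constant.

The reason is as follows. Once our model and a comparator have accumulated a constant amount of disagreement along a sequence, later tokens add little to their Hellinger distance. Those tokens do increase the influence of misspecified sequences on the fit, so we would like to ignore them. The time at which to stop depends on the unknown comparator. We replace it by a polynomial weight of degree less than $K$, which makes the stopped statistics of *all* comparators linear in one observable feature vector.

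In many tasks most tokens are nearly determined by their prefix, so it is natural to ask whether $H$ is the right parameter at all.

> **Q2.** *Can the factor of an efficient learner depend on the uncertainty of the comparator instead of the sequence length?*

The same algorithm gives a positive answer.

### 1.1 Our Contributions

- In Section 3, we give a learner with factor $\mathcal O((1+L)\sqrt H/K)$, where $L$ bounds the logits. In the setting of [JZLC26], it achieves the factor $\max\{\mathcal O(1),c\sqrt H\}$ in polynomial time for every $c>0$. It achieves a constant factor in time $d^{\mathcal O(\sqrt H)}$ at fixed accuracy, which answers Q1.

- In Section 4, we obtain the factor $\mathcal O((1+L)\sqrt N)$ in polynomial time against comparators with at most $N$ uncertain tokens.

- In Section 5, we prove that learners based on feature moments of degree $m$ have factor $\Omega(\sqrt H/m)$. The same construction shows that the analysis of our stopping criterion is tight.

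We do not determine the optimal exponent of $H$ for algorithms whose time is polynomial in $d$ and $H$ jointly.

### 1.2 Additional Related Works

**Misspecified Sequence Models.** The statistical benchmark in [RBH+25] is the $\rho$-estimator [BB18]. Under a noisy parity assumption, [RBH+25] also rules out factors $\exp(\log^{1-c}\max\{d,H\})$ in polynomial time, even for unrestricted outputs. Oracle inequalities against a joint KL benchmark, which can be much larger than $\mathrm{OPT}$, appear in [XYZ26].

We take the excess-mass form of the oracle inequality from [JZLC26]. Like that work, we control misspecified sequences through a second moment. They impose this control by reweighting the data, while we fit second moments with the model.

**Polynomial Relaxations.** Polynomial kernels are a standard tool for improper agnostic learning of halfspaces [SSS11], and they underlie the tradeoff in [RBH+25]. Birnbaum and Shalev-Shwartz [BS12] use polynomials to trade time for the approximation factor. Daniely et al. [DLS14] prove limitations of such methods by bounding the derivatives of polynomials, as we do in Section 5. In our algorithm, the polynomial acts on a running variance and plays the role of a stopping time.

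**Calibration by Boosting.** Updating a predictor until its residuals pass a family of tests is the method of multicalibration and outcome indistinguishability [HKRR18, DKR+21]. Deriving agnostic guarantees from such tests goes back to omniprediction [GKR+22]. Related updates for sequence models appear in [BCK+20, AGK22]. Our boosting loop is of this kind. The new elements are the tests and their consequence for Hellinger distance.

**Notation.** We write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Norms and inner products of vectors and tensors are Euclidean, and $\oplus$ denotes concatenation. The symbols $\lesssim$, $\mathcal O$ and $\Omega$ hide absolute constants. For a distribution $q$ on tokens, let $e(q)=1-\sum_a q(a)^2$ be the probability that two independent draws differ.

## 2 Autoregressive Linear Models and Misspecification

A trajectory is a sequence $(x_1,y_1,\dots,x_H,y_H)$ with tokens $y_h\in\mathcal Y$, where $|\mathcal Y|=k\ge2$. An unknown environment draws each observation $x_h$ given the past. A *policy* $q$ then draws $y_h$ from a distribution $q_h$ that depends on $(x_1,y_1,\dots,x_h)$. We suppress this history in the notation and write $Q$ for the resulting law of the trajectory.

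Sequence modeling is the case in which $x_1$ is the prompt and later observations are empty. The general case is offline imitation learning.

The learner receives i.i.d. trajectories from the law $P$ of an arbitrary policy. It can evaluate features $\phi_h(a)\in\mathbb R^d$, which depend on the history and a candidate token $a$. Each $\theta\in\Theta\subseteq\mathbb R^d$ defines a comparator
$$
r^\theta_h(a)\propto\exp\langle\theta,\phi_h(a)\rangle
$$
with trajectory law $R_\theta$. We set $\mathrm{OPT}=\inf_{\theta\in\Theta}\mathrm{Hel}^2(P,R_\theta)$.

**Assumption 1.** *There are known bounds $0\le L\le B$ such that $\|\phi_h(a)\|\le1$, $\|\theta\|\le B$ and $|\langle\theta,\phi_h(a)\rangle|\le L$ for all histories, tokens and $\theta\in\Theta$.*

We need neither convexity of $\Theta$ nor a projection oracle. Running times count feature evaluations and real arithmetic operations, including $\exp$ and $\log$.

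After rescaling, the setting of [JZLC26] has $k=2$, $L=1$ and $B=d$. We recall their lower bound for comparison. It is not used in our proofs.

**Proper lower bound** [JZLC26, Theorem 2]. *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There are absolute constants $c,\varepsilon_0>0$ and $C_0\in\mathbb N$ such that the following holds for every integer $m\ge2$ and $H=C_0m^2$. No proper learner running in time polynomial in $d$ guarantees error $\varepsilon_0+c\sqrt H\,\mathrm{OPT}$ with probability $9/10$.*

Our bounds involve two further properties of a comparator:
$$
\mathrm{ex}(\theta)=\int(dP-2\,dR_\theta)_+,\qquad \mathcal U_\theta=\sum_{h=1}^H e(r_h^\theta).
$$
The *excess mass* satisfies $\mathrm{ex}(\theta)\le2\,\mathrm{Hel}^2(P,R_\theta)$, because $2(\sqrt p-\sqrt r)^2-(p-2r)=(\sqrt p-2\sqrt r)^2$. The *uncertainty* $\mathcal U_\theta$ is a function of the trajectory, and it is always at most $H$.

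## 3 Boosting with Lifted Features

Fix an uncertainty budget $N\in[1,H]$ and an integer $1\le K\le\sqrt N$. Worst-case guarantees correspond to $N=H$. Define
$$
D=4L+2,\qquad \kappa=\sqrt N/K,\qquad \Gamma=2DH\big(10(2B+4)^2\big)^{2K}.
$$

### 3.1 The Algorithm

Given a policy $q$ with full support, we construct features in three steps.

First, we append the clipped logit of $q$ to $\phi$ and center the result. Let $f_h(a)$ be $\log(kq_h(a))$ clipped to $[-2L-2,\,2L+2]$, and set
$$
\tilde u_h(a)=\tfrac14\big(\phi_h(a),-f_h(a)/D\big),\qquad
\chi_h=\mathbb 1\Big[\sum_{j\le h}e(q_j)\le11N\Big],
$$
$$
u_h(a)=\chi_h\big(\tilde u_h(a)-\mathbb E_{q_h}\tilde u_h\big).
$$
When $N=H$, the gate $\chi_h$ always equals one.

Second, we multiply by powers of the running covariance:
$$
A_h=\frac1{22N}\sum_{j<h}\mathbb E_{q_j}\big[u_j^{\otimes2}\big],\qquad
\Phi^{(1)}_h(a)=\frac1{\sqrt K}\bigoplus_{i=0}^{K-1}u_h(a)\otimes A_h^{\otimes i}.
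$$

Third, we add the increments of the compensated square of the running sum of these features:
$$
\Phi^{(2)}_h(a)=\frac1{2H}\Big(2\sum_{j<h}\Phi^{(1)}_j(y_j)\otimes\Phi^{(1)}_h(a)+\Phi^{(1)}_h(a)^{\otimes2}-\mathbb E_{q_h}\big[(\Phi^{(1)}_h)^{\otimes2}\big]\Big).
$$

The *lifted feature* and the *residual* of $q$ are
$$
\Phi^q_h(a)=\frac{\Phi^{(1)}_h(a)\oplus\Phi^{(2)}_h(a)}{\sqrt2},\qquad G(q)=\mathbb E_P\sum_{h=1}^H\Phi_h^q(y_h).
$$
The vector $\Phi^q_h(a)$ depends only on $a$ and the history available when $y_h$ is drawn. We can therefore use it to update the policy.

**Algorithm 1** (Boosting with lifted features).

*Input:* a tolerance $\alpha\in(0,1)$ and a confidence parameter $\delta\in(0,1/2)$.

1. Set $T=\lceil H^2\log k/\alpha^2\rceil$ and $n=\big\lceil(H/\alpha)^2\big(1+\sqrt{2\log(T/\delta)}\big)^2\big\rceil$. Let $q$ be the uniform policy.
2. Repeat at most $T$ times:
   - Let $\hat G$ be the average of $\sum_h\Phi^q_h(y_h)$ over $n$ fresh trajectories.
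   - If $\|\hat G\|\le4\alpha$, stop.
   - Otherwise, replace $q$ by the policy $q'_h(a)\propto q_h(a)\exp\big(\langle\hat G,\Phi^q_h(a)\rangle/H\big)$.
3. Return $q$.

### 3.2 Approximation Guarantees

Our main structural result shows that a small residual certifies a small Hellinger error, regardless of how the policy was obtained. The proofs for this section are in Appendix A.

**Theorem 1** (Small Residual Implies Small Error). *Under Assumption 1, every policy $q$ with full support and every $\theta\in\Theta$ satisfy*
$$
\mathrm{Hel}^2(P,Q)\le200\,\Gamma\|G(q)\|+C\Big(\mathrm{Hel}^2(P,R_\theta)+D\kappa\,\mathrm{ex}(\theta)+R_\theta(\mathcal U_\theta>N)\Big),
$$
*where $C$ is an absolute constant.*

Each update decreases the log loss, so the algorithm reaches a small residual. The tensors never need to be stored explicitly.

**Proposition 2** (Convergence of Boosting). *Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 returns a policy with $\|G(q)\|\le5\alpha$. Its sample size, its running time and the time to evaluate $q_h$ on a new history are all $\mathrm{poly}(d,k,H,1/\alpha,\log(1/\delta))$.*

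Since $L\le B$, we have $\Gamma\le H(2+B)^{\mathcal O(K)}$. Combining the two statements with $\alpha=\varepsilon/(1000\Gamma)$ gives the following.

**Theorem 3** (Time–Approximation Tradeoff). *Under Assumption 1, for all $\varepsilon,\delta\in(0,1/2)$, Algorithm 1 with $\alpha=\varepsilon/(1000\Gamma)$ has sample size, training time and generation time at most*
$$
(2+B)^{\mathcal O(K)}\,\mathrm{poly}\big(d,k,H,1/\varepsilon,\log(1/\delta)\big).
$$
*With probability at least $1-\delta$, its output satisfies*
$$
\mathrm{Hel}^2(P,Q)\le\varepsilon+C'\inf_{\theta\in\Theta}\Big\{\mathrm{Hel}^2(P,R_\theta)+\frac{(1+L)\sqrt N}{K}\,\mathrm{ex}(\theta)+R_\theta(\mathcal U_\theta>N)\Big\}
$$
*for an absolute constant $C'$. In particular, $N=H$ gives the factor $\mathcal O((1+L)\sqrt H/K)$.*

Below, $\mathrm{poly}$ denotes a polynomial in $d,k,H,1/\varepsilon$ and $\log(1/\delta)$.

**Corollary 4** (Beyond the Square-Root Barrier). *Suppose Assumption 1 holds with $L=\mathcal O(1)$.*

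1. *If $B\le d$, the factor $\mathcal O(1)$ is achievable in time $(2+d)^{\mathcal O(\sqrt H)}\cdot\mathrm{poly}$.*
2. *If $B\le d$, then for every fixed $c>0$, the factor $\max\{\mathcal O(1),c\sqrt H\}$ is achievable in polynomial time.*
3. *If $B=\mathcal O(1)$, the factor $\mathcal O(\sqrt H/\log(2H))$ is achievable in polynomial time, and the factor $\mathcal O(1)$ in time $2^{\mathcal O(\sqrt H)}\cdot\mathrm{poly}$.*

The first statement settles Q1 in the regime of the proper lower bound. With time polynomial in $d$ for each fixed $H$, the optimal factor is $\Theta(1)$ for unrestricted learners. For proper learners it is $\Theta(\sqrt H)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The second statement shows that the lower bound also fails to extend to time polynomial in all parameters.

**Remark.** Algorithm 1 only takes descent steps on the next-token log loss. This is consistent with the $\Omega(H)$ barrier of [RBH+25], since the steps leave the comparator class. Under the noisy parity assumption of that work, the running time in the first statement cannot be made polynomial in $d$ and $H$ jointly.

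## 4 Comparators with Few Uncertain Tokens

If every comparator has uncertainty at most $N$, the last term in Theorem 3 vanishes. Taking $K=1$ or $K=\lfloor\sqrt N\rfloor$ then gives the following.

**Corollary 5** (Horizon-Free Factor). *Suppose Assumption 1 holds and $\mathcal U_\theta\le N$ on every trajectory for every $\theta\in\Theta$. Then the factor $\mathcal O((1+L)\sqrt N)$ is achievable in time $(2+B)^{\mathcal O(1)}\cdot\mathrm{poly}$. The factor $\mathcal O(1+L)$ is achievable in time $(2+B)^{\mathcal O(\sqrt N)}\cdot\mathrm{poly}$.*

Nearly deterministic tokens require large logits, so $H$ can still enter through $L$. For example, suppose that at all but $N_0$ positions, one logit exceeds all others by at least $\log(kH)$. Each such position contributes at most $2/H$ to the uncertainty, so $\mathcal U_\theta\le N_0+2$. If also $L\lesssim\log(kH)$, we obtain the factor $\mathcal O(\sqrt{N_0+1}\,\log(kH))$ in polynomial time.

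The uncertain positions need not be known, and the data distribution itself may have large entropy. A related quantity, the inherent variance, replaces the horizon in the well-specified coverage bounds of [CHG+25].

## 5 Lower Bounds

We now show that the dependence on $H$ and $K$ in Theorem 1 is tight. The same construction applies to a natural class of learners.

**Definition 6** (Moment Learner). *A degree-$m$ moment learner is a possibly randomized rule that outputs a policy. It receives the law of the prompt and the exact values of all expectations $\mathbb E_P[\psi(y_{1:H})\,p(\phi)]$. Here $\psi$ is any function of the tokens, and $p$ is any polynomial of degree at most $m$ in the coordinates of $(\phi_h(a))_{h,a}$.*

**Theorem 7** (Lower Bound for Moment Learners). *For all integers $H,m\ge1$, there is a sequence modeling instance with $d=B=L=1$, $k=2$ and two targets $P_+,P_-$, each with $\mathrm{OPT}\le4m/\sqrt H$, such that:*

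1. *Every degree-$m$ moment learner has expected error at least $1/6$ on one of the targets.*
2. *If $N=H$ and $4K\le m$, then for one of the targets there is a policy $q$ with full support, $G(q)=0$ and error at least $1/6$.*

At accuracy $\varepsilon=1/12$, a degree-$m$ moment learner therefore has factor at least $\sqrt H/(48m)$. Taking $m=4K$ shows that the coefficient $\sqrt H/K$ in Theorem 1 can be improved by at most a constant. Theorem 7 limits these methods, and it is not a lower bound for all efficient algorithms. Its proof is in Appendix B.

## 6 Conclusion

We showed that the square-root barrier of [JZLC26] does not extend to unrestricted outputs. Boosting the log loss with lifted features gives the factor $\mathcal O(\sqrt H/K)$ for bounded logits, and hence a constant factor in the regime where the proper barrier was proved. The horizon can further be replaced by the uncertainty of the comparator.

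Whether some unrestricted learner achieves the worst-case factor $H^{1/2-\Omega(1)}$ in time polynomial in all parameters remains open. Our sample size also grows exponentially with $K$, and we do not know whether this is necessary at the same running time.

## References

- **[AGK22]** D. Alvarez-Melis, V. Garg, A. Kalai. Are GANs overkill for NLP? NeurIPS, 2022.
- **[BB18]** Y. Baraud, L. Birgé. Rho-estimators revisited: General theory and applications. Annals of Statistics, 2018.
- **[BCK+20]** M. Braverman, X. Chen, S. Kakade, K. Narasimhan, C. Zhang, Y. Zhang. Calibration, entropy rates, and memory in language models. ICML, 2020.
- **[BS12]** A. Birnbaum, S. Shalev-Shwartz. Learning halfspaces with the zero-one loss: Time-accuracy tradeoffs. NeurIPS, 2012.
- **[CHG+25]** F. Chen, A. Huang, N. Golowich, S. Malladi, A. Block, J. Ash, A. Krishnamurthy, D. Foster. The coverage principle: How pre-training enables post-training. arXiv:2510.15020, 2025.
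- **[DKR+21]** C. Dwork, M. Kim, O. Reingold, G. Rothblum, G. Yona. Outcome indistinguishability. STOC, 2021.
- **[DLS14]** A. Daniely, N. Linial, S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. COLT, 2014.
- **[FBM24]** D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- **[FHQR24]** D. Foster, Y. Han, J. Qian, A. Rakhlin. Online estimation via offline estimation: An information-theoretic framework. NeurIPS, 2024.
- **[GKR+22]** P. Gopalan, A. Kalai, O. Reingold, V. Sharan, U. Wieder. Omnipredictors. ITCS, 2022.
- **[HKRR18]** U. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
- **[JZLC26]** T. Jiang, H. Zhang, Y. Li, S. Cai. Square-root error amplification in proper autoregressive learning. arXiv:2611.40738, 2026.
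- **[KLS86]** Yu. Kabanov, R. Liptser, A. Shiryaev. On the variation distance for probability measures defined on a filtered space. Probability Theory and Related Fields, 1986.
- **[RBH+25]** D. Rohatgi, A. Block, A. Huang, A. Krishnamurthy, D. Foster. Computational-statistical tradeoffs at the next-token prediction barrier: Autoregressive and imitation learning under misspecification. COLT, 2025. arXiv:2502.12465.
- **[SSS11]** S. Shalev-Shwartz, O. Shamir, K. Sridharan. Learning kernel-based halfspaces with the 0-1 loss. SIAM Journal on Computing, 2011.
- **[XYZ26]** Y. Xu, Y. Yuan, R. Zhan. Autoregressive learning in joint KL: Sharp oracle bounds and lower bounds. arXiv:2605.12316, 2026.

## Appendix A: Proofs of Section 3

The proof of Theorem 1 constructs a statistic $\Psi$ with three properties:

- It is linear in the lifted features, so its mean under $P$ is controlled by the residual.
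- It tends to be positive under the comparator when the comparator is far from $Q$.
- It is bounded below by $-\mathcal O(D\kappa)$, which limits how much misspecified trajectories can offset this evidence.

### A.1 Auxiliary Lemmas

We first record the properties of the Fejér polynomial, which replaces the stopping time.

**Lemma 8.** *There is a polynomial $F(t)=\sum_{i=0}^{K-1}c_it^i$ with $\sum_i|c_i|\le7^K$ such that*
$$
0\le F(t)\le\frac1{\max\{1,K^2t\}}\ \text{ on }[0,1],\qquad F(t)\ge\frac23\ \text{ on }[0,K^{-2}].
$$

**Proof.** Let $F(t)=(1-T_K(1-2t))/(2K^2t)$, where $T_K$ is the Chebyshev polynomial of the first kind. The recurrence $T_{j+1}(z)=2zT_j(z)-T_{j-1}(z)$ shows by induction that the absolute coefficients of $T_j(1-2t)$ sum to at most $7^j$. This gives the coefficient bound.

For $t=\sin^2\omega$,
$$
F(t)=\frac{\sin^2(K\omega)}{K^2\sin^2\omega}=1-\frac2{K^2}\sum_{i,j=0}^{K-1}\sin^2\big((i-j)\omega\big).
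$$
These two expressions give the bounds on $[0,1]$. Since $|\sin(j\omega)|\le|j||\sin\omega|$, the second also gives $F(t)\ge1-(K^2-1)t/3$. ∎

The next lemma compares two distributions on a single token. It does not require the logits of $q$ to be bounded, as boosting may make them large.

**Lemma 9.** *Let $r,q$ be distributions on $\mathcal Y$ with full support and $|\log(kr(a))|\le2L$ for all $a$. Let $f(a)$ be $\log(kq(a))$ clipped to $[-2L-2,\,2L+2]$. Define*
$$
\Delta(a)=\log(kr(a))-f(a),\qquad\bar\Delta=\Delta-\mathbb E_q\Delta,\qquad v=\mathbb E_q\bar\Delta^2,
$$
$$
s=\tfrac12\mathrm{Hel}^2(r,q),\qquad g=1-\mathbb E_re^{-\Delta/2}-\tfrac12\mathbb E_q\Delta.
$$
*Then:*

1. *$\mathbb E_re^{-w\bar\Delta/2}\le e^{-wg}$ for every $w\in[0,1]$.*
2. *$g\ge s/2$ and $v\le4Dg$.*
3. *$v\le\min\{D^2,\,2D^2e(q)\}$ and $e(q)\le2e(r)+8s$.*

**Proof.** By Jensen's inequality and $\log z\le z-1$,
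$$
\log\mathbb E_re^{-w\bar\Delta/2}\le w\big(\log\mathbb E_re^{-\Delta/2}+\tfrac12\mathbb E_q\Delta\big)\le-wg,
$$
which is the first claim.

For the second claim, fix a token and omit it from the notation. We have $|\Delta|\le D$, and $\Delta$ lies between $0$ and $\log(r/q)$. Moreover, either $\Delta=\log(r/q)$, or the clipping is active and $|\Delta|\ge2$. Let $z=|\Delta|/2$ and $u=e^{-z}$, and let $g_a=r(1-e^{-\Delta/2})-q\Delta/2$ be the contribution of this token to $g$.

- If $\Delta\ge0$, then $q\le ru^2$. Using $uz\le1-u$,
$$
g_a\ge r(1-u-u^2z)\ge r(1-u)^2\ge q(e^z-1)^2\ge qz^2.
$$
- If $\Delta<0$, then $r\le qu^2$, so
$$
g_a\ge q\big(z-u(1-u)\big)\ge qz(1-u).
$$
Since $z/(1+z)\le1-u\le z$, this is at least both $q(1-u)^2$ and $qz^2/(1+z)$.

In both cases $g_a\ge\max\{r,q\}(1-u)^2$. Without clipping, the right side equals $(\sqrt r-\sqrt q)^2$. With clipping, $1-u\ge1/2$, so it is at least $(\sqrt r-\sqrt q)^2/4$. Summing over tokens gives $g\ge s/2$. Since $1+z\le1+D/2\le D$, both cases also give $q\Delta^2\le4Dg_a$. Hence $v\le\mathbb E_q\Delta^2\le4Dg$.

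For the third claim, $v\le\mathbb E_q\Delta^2\le D^2$. If $a,a'$ are independent draws from $q$, then
$$
v=\tfrac12\mathbb E(\Delta(a)-\Delta(a'))^2\le2D^2e(q).
$$
Finally, apply $z'\le2z+2(\sqrt{z'}-\sqrt z)^2$ to the probabilities that $q^{\otimes2}$ and $r^{\otimes2}$ assign to each pair of distinct tokens. Summing gives $e(q)\le2e(r)+2\,\mathrm{Hel}^2(r^{\otimes2},q^{\otimes2})$, and the last distance equals $2(1-(1-s)^2)\le4s$. ∎

To pass from tokens to trajectories, we use a truncated form of Hellinger subadditivity. Inequalities of this kind are known [KLS86, FHQR24], and we prove the version that we need.

**Lemma 10.** *Let $r,q$ be policies with full support and laws $R,Q$. Set $s_h=\frac12\mathrm{Hel}^2(r_h,q_h)$ and $S=\sum_hs_h$. Then*
$$
\mathrm{Hel}^2(R,Q)\le40\,\mathbb E_R\min\{1,S\}.
$$

**Proof.** All expectations are under $R$, and we write $\sigma=\mathbb E\min\{1,S\}$. For $0\le h<H$, let $\mathcal F_h$ be generated by the trajectory up to and including $x_{h+1}$. Let $\mathcal F_H$ be generated by the whole trajectory.

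Define $\ell_h=\prod_{j\le h}\sqrt{q_j(y_j)/r_j(y_j)}$. Since the two policies share the environment, $\mathrm{Hel}^2(R,Q)=2(1-\mathbb E\ell_H)$. The process $\ell_h^2$ is a martingale, and $\mathbb E[\ell_h\mid\mathcal F_{h-1}]=\ell_{h-1}(1-s_h)$. Every stopping time $\tau'\le H$ therefore satisfies
$$
\mathbb E(\ell_{\tau'}-1)^2=2(1-\mathbb E\ell_{\tau'})=2\,\mathbb E\sum_{h\le\tau'}\ell_{h-1}s_h.\tag{A.1}
$$

Let $\tau$ be the largest $h\in\{0,\dots,H\}$ with $\sum_{j\le h}s_j\le1/4$. This is a stopping time because $s_h$ is $\mathcal F_{h-1}$-measurable. Put $\beta=1-\mathbb E\ell_\tau$ and $\ell^*=\max_{h\le\tau}\ell_h$.

For $z>1$, apply (A.1) to the minimum of $\tau$ and the first time that $\ell_h\ge z$. This gives $R(\ell^*\ge z)\le2\beta/(z-1)^2$, and integration yields $\mathbb E(\ell^*-2)_+\le2\beta$. Using (A.1) again,
$$
\beta\le\mathbb E\Big[\ell^*\sum_{h\le\tau}s_h\Big]\le2\sigma+\tfrac14\mathbb E(\ell^*-2)_+\le2\sigma+\beta/2,
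$$
so $\beta\le4\sigma$. Since $R(\tau<H)=R(S>1/4)\le4\sigma$, we conclude that
$$
1-\mathbb E\ell_H\le\beta+\mathbb E\big[\ell_\tau\mathbb 1[\tau<H]\big]\le3\beta+2R(\tau<H)\le20\sigma.
$$
This proves the lemma. ∎

Misspecification enters only through the next lemma. It needs only a lower bound on the statistic.

**Lemma 11.** *Let $Z\ge-b$ be a bounded random variable, where $b\ge1$. Then, for any laws $P$ and $R$,*
$$
1-\mathbb E_Re^{-Z}\le\mathbb E_PZ+9\,\mathrm{Hel}^2(P,R)+3b\int(dP-2\,dR)_+.
$$

**Proof.** Let $p,r$ be densities with respect to a common measure. We bound $I=r(1-e^{-Z})-pZ$ pointwise. If $p=r=0$, then $I=0$.

If $p\le4r$ and $r>0$, taking the supremum over all real values of $Z$ gives
$$
I\le r-p+p\log(p/r)\le(p-r)^2/r\le9(\sqrt p-\sqrt r)^2.
$$
If $p>4r$, then $p\le2(p-2r)$, so
$$
I\le r+bp\le(b+\tfrac14)p\le3b(p-2r).
$$
Integrating completes the proof. ∎

### A.2 Proof of Theorem 1

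Fix $q$ and $\theta$, and write $r=r^\theta$ and $R=R_\theta$. Assumption 1 gives $|\log(kr_h(a))|\le2L$. We can thus apply Lemma 9 to $(r_h,q_h)$ at every history, and we denote the resulting quantities by $\bar\Delta_h,v_h,s_h,g_h$. Let $S=\sum_hs_h$, and define
$$
t_h=\frac1{22ND^2}\sum_{j<h}\chi_jv_j,\qquad w_h=\chi_hF(t_h).
$$
The definition of the gate gives $\sum_j\chi_je(q_j)\le11N$. Hence $t_h\in[0,1]$ by Lemma 9, and $w_h\in[0,1]$ by Lemma 8. All of these quantities are determined before $y_h$ is drawn.

Set
$$
M=\sum_hw_h\bar\Delta_h(y_h),\qquad V=\sum_hw_h^2v_h,\qquad J=\sum_hw_hg_h,
$$
and consider the statistic
$$
\Psi=M+\frac{M^2-V}{16D\kappa}.
$$

**Step 1: $\Psi$ is linear in the lifted features.** Let $\vartheta=4(\theta/D,1)$, so that $\|\vartheta\|\le2B+4$. The difference between $\log(kr_h(a))$ and $\langle\theta,\phi_h(a)\rangle$ does not depend on $a$, and it disappears after centering. Therefore
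$$
\langle\vartheta,u_h(a)\rangle=\chi_h\bar\Delta_h(a)/D,\qquad\langle\vartheta^{\otimes2},A_h\rangle=t_h.
$$
With the coefficients of Lemma 8, define $W=\sqrt K\bigoplus_{i=0}^{K-1}c_i\vartheta^{\otimes(2i+1)}$. Then
$$
D\langle W,\Phi_h^{(1)}(a)\rangle=w_h\bar\Delta_h(a),\qquad\|W\|\le\sqrt K\,7^K(2B+4)^{2K}\le\big(10(2B+4)^2\big)^K.
$$
Summing over $h$ and expanding the square gives
$$
M=D\Big\langle W,\sum_h\Phi_h^{(1)}(y_h)\Big\rangle,\qquad M^2-V=2HD^2\Big\langle W^{\otimes2},\sum_h\Phi_h^{(2)}(y_h)\Big\rangle.
$$
Thus $\Psi$ is the inner product of $\sum_h\Phi_h^q(y_h)$ with the fixed vector $\sqrt2D\big(W\oplus\frac H{8\kappa}W^{\otimes2}\big)$. Since $\kappa\ge1$, this vector has norm at most $\Gamma$. Consequently,
$$
\mathbb E_P\Psi\le\Gamma\|G(q)\|.\tag{A.2}
$$

**Step 2: $\Psi$ is bounded below on every trajectory.** Since $v_h\le D^2$ and $K^2\le N$, we have $t_{h+1}-t_h\le K^{-2}$. For $t\in[t_h,t_{h+1}]$, Lemma 8 therefore gives $F(t_h)\le1/\max\{1,K^2t-1\}$. It follows that
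$$
V=22ND^2\sum_hF(t_h)^2(t_{h+1}-t_h)\le22ND^2\int_0^\infty\frac{dt}{\max\{1,K^2t-1\}^2}=66D^2\kappa^2.
$$
Completing the square shows that $M+M^2/(16D\kappa)\ge-4D\kappa$. Hence
$$
\Psi\ge-4D\kappa-\tfrac{66}{16}D\kappa\ge-12D\kappa.\tag{A.3}
$$

**Step 3: The weights retain the first unit of disagreement.** We claim that
$$
J\ge\tfrac13\min\{1,S\}\,\mathbb 1[\mathcal U_\theta\le N].\tag{A.4}
$$
Every term of $J$ is nonnegative, so we may assume $\mathcal U_\theta\le N$. Let $h\le H$ be the first step at which $t_h>K^{-2}$ or $\chi_h=0$. All earlier steps have weight at least $2/3$. We use Lemma 9 in each of the following cases.

- If there is no such step, then $J\ge\frac23\sum_jg_j\ge S/3$.
- If $t_h>K^{-2}$, then $\sum_{j<h}v_j\ge22D^2$. Thus $J\ge\frac23\sum_{j<h}v_j/(4D)\ge1/3$.
- If $\chi_h=0$, then
$$
11N-1\le\sum_{j<h}e(q_j)\le2N+8\sum_{j<h}s_j.
$$
Thus $\sum_{j<h}s_j\ge1$, and again $J\ge1/3$.

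**Step 4: Evidence under the comparator.** The weights are determined before their tokens are drawn. Applying the first part of Lemma 9 successively at $h=H,\dots,1$ therefore gives
$$
\mathbb E_Re^{-M/2+J}\le1.
$$
The second part gives $V\le4DJ$, and so $\Psi\ge M-J/2$. Equivalently, $-\Psi/4\le\frac12(-M/2+J)-\frac38J$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_Re^{-\Psi/4}\le\big(\mathbb E_Re^{-3J/4}\big)^{1/2}.
$$
Let $\sigma=\mathbb E_R\min\{1,S\}$. We combine (A.4) with the inequalities $e^{-z/4}\le1-z/5$ and $\sqrt{1-z}\le1-z/2$ on $[0,1]$ to obtain
$$
1-\mathbb E_Re^{-\Psi/4}\ge\tfrac1{10}\big(\sigma-R(\mathcal U_\theta>N)\big).\tag{A.5}
$$

**Step 5: Change of measure.** By (A.3), Lemma 11 applies to $Z=\Psi/4$ with $b=3D\kappa$. Together with (A.2) and (A.5), it yields
$$
\sigma\le R(\mathcal U_\theta>N)+\tfrac52\Gamma\|G(q)\|+90\,\mathrm{Hel}^2(P,R)+90D\kappa\,\mathrm{ex}(\theta).
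$$
The triangle inequality and Lemma 10 give $\mathrm{Hel}^2(P,Q)\le2\,\mathrm{Hel}^2(P,R)+80\sigma$. This proves the theorem with $C=7202$. ∎

### A.3 Proof of Proposition 2

**Boundedness.** Since $\|\tilde u_h(a)\|\le1/2$, we have $\|u_h(a)\|\le1$. Writing the variance in terms of two independent draws gives $\mathbb E_{q_h}\|u_h\|^2\le\chi_he(q_h)/2$. Hence $\|A_h\|\le1$, and in turn $\Phi_h^{(1)}(a)$, $\Phi_h^{(2)}(a)$ and $\Phi^q_h(a)$ all have norm at most one. By construction, each has mean zero under $q_h$.

**Estimation.** Conditionally on earlier rounds, $\hat G$ is an average of $n$ i.i.d. vectors with mean $G(q)$ and norm at most $H$. Thus $\mathbb E\|\hat G-G(q)\|\le H/\sqrt n$. Changing one trajectory changes this norm by at most $2H/n$. By McDiarmid's inequality and a union bound, with probability at least $1-\delta$, every executed round satisfies
$$
\|\hat G-G(q)\|\le\frac H{\sqrt n}\Big(1+\sqrt{2\log(T/\delta)}\Big)\le\alpha.
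$$
We work on this event.

**Termination.** Let $\mathcal L(q)=-\mathbb E_P\sum_h\log q_h(y_h)$. This loss is nonnegative and initially equals $H\log k$. By Hoeffding's lemma, the logarithm of each normalizing constant in the update is at most $\|\hat G\|^2/(2H^2)$. Whenever $\|\hat G\|>4\alpha$, we therefore have
$$
\mathcal L(q)-\mathcal L(q')\ge\frac{\langle\hat G,G(q)\rangle}H-\frac{\|\hat G\|^2}{2H}\ge\frac{\|\hat G\|^2}{4H}>\frac{4\alpha^2}H.
$$
Performing $T$ updates would make the loss negative. The algorithm thus stops at a policy with $\|\hat G\|\le4\alpha$, and so $\|G(q)\|\le5\alpha$. Every update preserves full support.

**Implementation.** We store each $\hat G$ through its batch, together with the quantities $q_h$, $u_h$ and $A_h$ along each trajectory in that batch. For any two histories and tokens,
$$
\big\langle\Phi^{(1)},\Phi^{(1)\prime}\big\rangle=\frac{\langle u,u'\rangle}K\sum_{i=0}^{K-1}\langle A,A'\rangle^i.
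$$
Each $\Phi_h^{(2)}(a)$ is a linear combination of at most $H+k$ tensor products of two such vectors. Consequently, $\|\hat G\|^2$ and $\langle\hat G,\Phi_h^q(a)\rangle$ can be computed with $\mathrm{poly}(n,d,k,H)$ operations.

To evaluate the policy on a new history, we replay the updates in order and maintain the token distributions at all prefixes of that history. Each update needs only the table produced by the preceding one. Evaluation, and hence training, takes $\mathrm{poly}(T,n,d,k,H)$ operations. ∎

### A.4 Proof of Corollary 4

Apply Theorem 3 with $N=H$, so that the factor is at most $C''\sqrt H/K$ for a constant $C''$. The choice $K=\lfloor\sqrt H\rfloor$ gives both constant-factor statements. For the second statement, take $K=\min\{\lfloor\sqrt H\rfloor,\lceil C''/c\rceil\}$. For the polynomial-time part of the third, take $K=\min\{\lfloor\sqrt H\rfloor,\lceil\log(2H)\rceil\}$. ∎

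## Appendix B: Proofs of Section 5

### B.1 Proof of Theorem 7

**Setup and Definitions.** Let $\mathcal Y=\{\pm1\}$ and $\Theta=[-1,1]$. A prompt is a pair $(z,i)\in[-1,1]\times\{0,1\}$, and the features are $\phi_h(a)=az$. We call $i$ the tag of the prompt.

Set $\gamma=H^{-1/2}$. Let $\pi_\pm$ be the law of $H$ independent tokens with probabilities proportional to $e^{\pm\gamma a}$, and let $\bar\pi=(\pi_++\pi_-)/2$.

Bernstein's inequality states that a real polynomial $p$ of degree at most $m$ satisfies $|p'(z)|\le m\|p\|_\infty/\sqrt{1-z^2}$ for $|z|<1$, where $\|p\|_\infty$ is the supremum norm on $[-1,1]$. Integrating gives
$$
\tfrac12|p(\gamma)-p(-\gamma)|\le m\arcsin(\gamma)\|p\|_\infty\le2m\gamma\|p\|_\infty.
$$
By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\nu$ on $[-1,1]$, of total variation $\zeta\le2m\gamma$, such that
$$
\int p\,d\nu=\tfrac12\big(p(\gamma)-p(-\gamma)\big)\quad\text{whenever }\deg p\le m.\tag{B.1}
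$$
Let $\nu=\nu^+-\nu^-$ be its Jordan decomposition. We place $\nu^\pm$ on prompts with tag $1$ and define
$$
P_\pm=\frac1{1+\zeta}\Big(\tfrac12\delta_{(\gamma,0)}\otimes\pi_\pm+\tfrac12\delta_{(-\gamma,0)}\otimes\pi_\mp+\nu^+\otimes\pi_\mp+\nu^-\otimes\pi_\pm\Big).
$$
Both targets have the same prompt law $\mu$. On prompts with tag $0$, the target $P_\pm$ agrees with the comparator $\theta=\pm1$. Therefore $\mathrm{OPT}\le2\zeta\le4m/\sqrt H$ for each target.

**Matching Moments.** Ignoring the tag, we have
$$
P_\pm-\mu\otimes\bar\pi=\pm\frac1{1+\zeta}\Big(\tfrac12\delta_\gamma-\tfrac12\delta_{-\gamma}-\nu\Big)\otimes\frac{\pi_+-\pi_-}2.
$$
By (B.1), all expectations in Definition 6 agree under $P_+$, $P_-$ and $\mu\otimes\bar\pi$.

**Separation.** At almost every prompt, the two targets have conditional laws $\pi_+$ and $\pi_-$ in some order. Since $\cosh(\gamma)^H\ge1+H\gamma^2/2=3/2$,
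$$
\mathrm{Hel}^2(P_+,P_-)=2\big(1-\cosh(\gamma)^{-H}\big)\ge\tfrac23.
$$
By the triangle inequality, every policy satisfies
$$
\mathrm{Hel}^2(P_+,Q)+\mathrm{Hel}^2(P_-,Q)\ge\tfrac13.\tag{B.2}
$$
A degree-$m$ moment learner has the same output distribution under both targets, so (B.2) proves the first claim.

For the second claim, let $q$ be the policy that generates $\bar\pi$ regardless of the prompt. Each coordinate of $\Phi^q_h(y_h)$ is then a polynomial in $z$ of degree at most $4K-2$, with coefficients depending only on the tokens. Its mean under $\mu\otimes\bar\pi$ is zero because the lifted features are centered. When $4K\le m$, matching moments gives $G(q)=0$ under both targets. By (B.2), this policy has error at least $1/6$ on one of them. ∎
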